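\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathsf{K}}
\providecommand{\tr}{\operatorname{tr}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The minimum deficit of the generalized strong subadditivity for bosonic quantum systems with finite energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

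\begin{abstract}
The generalized strong subadditivity of De Palma and Trevisan has the same optimal constant with and without a quantum memory.
We determine how closely this constant can be approached when the mean energy of the bosonic system is bounded and the memory is any system with finite entropy.
For every Brascamp--Lieb datum whose classical constant has a Gaussian optimizer, either the inequality is saturated at finite energy, or its minimum deficit is positive and decays exponentially with the energy, at a rate that we find exactly.
For a class of isotropic data, we compute the minimum deficit itself in terms of elliptic functions.
In particular, we obtain the optimal entropic uncertainty relation with quantum memory for the position and the momentum of one mode with given standard deviations.
If their product $\nu$ is large, the minimum deficit is asymptotic to $4\,\mathrm{e}^{-2\pi\nu}$, against $1/(24\,\nu^2)$ without memory.
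\end{abstract}

\maketitle

\section{Introduction and main results}

Let $X$ be a bosonic quantum system with $m$ modes, whose quadratures $R_1,\ldots,R_{2m}$ satisfy
\begin{equation}
[R_j,R_l]=\ii\,\Delta_{jl}\,,\qquad \Delta=\Delta_{2m}=\bigoplus_{j=1}^m\Delta_2\,,\qquad \Delta_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
\end{equation}
and let the \emph{memory} $M$ be a quantum system with a separable Hilbert space.
We write $\mathcal S(XM)$ for the set of the states $\rho$ of $XM$ for which both the entropy $S(M)$ and the \emph{energy}
\begin{equation}
E(\rho)=\frac12\sum_{j=1}^{2m}\mathrm{Tr}\left[R_j\,\rho_X\,R_j\right]\ge\frac m2
\end{equation}
are finite.
We call a real $n\times2m$ matrix $B$ of rank $n$ \emph{admissible} if $B\Delta B^T=\Delta_n$ or $B\Delta B^T=0$.
In the first case the operators $\sum_lB_{jl}R_l$ define a quantum subsystem $Y$ of $X$.
In the second case they commute, $Y$ is the outcome of their measurement, and $S(Y|M)=S(Y)-I(Y;M)$, where the differential entropy $S(Y)$ refers to the measure $\dd^ny/(2\pi)^{n/2}$.

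A \emph{datum} is a pair $(\mathbf B,\mathbf p)$ made of finitely many admissible matrices $B_i$ of ranks $n_i$ and of weights $p_i>0$ with $\sum_ip_in_i=2m$.
For any positive definite Hermitian $A$, let
\begin{equation}\label{eq:F}
F(A)=\frac12\ln\det A-\frac12\sum_ip_i\ln\det\left(B_iAB_i^T\right),\qquad f=\sup\left\{F(\alpha):\alpha>0\text{ real}\right\}.
\end{equation}
The number $f$ is the classical Brascamp--Lieb constant [\onlinecite{Lieb,BCCT}], and we always assume it to be finite.
The generalized strong subadditivity of De Palma and Trevisan [\onlinecite[Theorem 1]{DPT}] states that every $\rho\in\mathcal S(XM)$ satisfies
\begin{equation}\label{eq:GSSA}
\D(\rho):=f+\sum_ip_i\,S(Y_i|M)-S(X|M)\ge0\,,
\end{equation}
where $Y_i$ is the system defined by $B_i$, and that the constant $f$ is optimal already for a trivial $M$.

The memory is thus useless as far as the constant is concerned.
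However, the states that prove the optimality of $f$ have diverging energy.
How much energy does it take to come close to equality in \eqref{eq:GSSA}, and can the memory reduce this cost?
The following quantity makes the question precise:

\begin{defn}[Minimum deficit]
For any $E\ge m/2$, the \emph{minimum deficit} of a datum is
\begin{equation}
\delta(E)=\inf\left\{\D(\rho):M\text{ any memory},\ \rho\in\mathcal S(XM),\ E(\rho)\le E\right\}.
\end{equation}
\end{defn}

We compute $\delta$ exactly for the following class of data:

\begin{defn}[Isotropic datum]
A datum is \emph{isotropic} if for any $x\in(-1,1)$
\begin{equation}\label{eq:iso}
\sum_ip_i\,B_i^T\left(B_i\left(I+\ii x\Delta\right)B_i^T\right)^{-1}B_i\in\mathrm{span}_{\mathbb R}\{I,\ii\Delta\}\,.
\end{equation}
In this case we set $\Psi(x)=F(I)-F(I+\ii x\Delta)$.
A datum is a \emph{tight family of measurements} if $B_i\Delta B_i^T=0$ for every $i$ and $\sum_ip_iB_i^T(B_iB_i^T)^{-1}B_i=I$.
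\end{defn}

Every tight family of measurements is isotropic, with $\Psi(x)=-\frac m2\ln(1-x^2)$.
The basic example consists of the position $Q$ and the momentum $P$ with unit weights, for which $\D=S(Q|M)+S(P|M)-S(X|M)$.

Let $\K(\cdot)$ and $\mathsf E(\cdot)$ be the complete elliptic integrals of the first and second kind as functions of the modulus.
Given $\nu>1/2$, we define $k\in(0,1)$ and the related quantities by
\begin{equation}\label{eq:k}
\K(k)=\pi\nu\,,\qquad k'=\sqrt{1-k^2}\,,\qquad\K'=\K(k')\,,\qquad\mathsf E'=\mathsf E(k')\,.
\end{equation}
Unless stated otherwise, the Jacobi functions $\sn$, $\cn$ and $\dn$ have modulus $k'$.

\begin{thm}\label{thm:exact}
For any isotropic datum and any $\nu>1/2$,
\begin{equation}\label{eq:exact}
\delta(m\nu)=\int_{\mathbb R}\Psi\left(k'\sn\nu u\right)\frac{\dd u}{4\cosh^2(u/2)}\,,
\end{equation}
and the infimum is achieved by a Gaussian state whose memory has countably many modes.
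For any tight family of measurements we have $\delta(m\nu)=m\,h(\nu)$, where
\begin{equation}\label{eq:h}
h(\nu)=-\frac12\ln k-\nu\left(\left(1+k^2\right)\K'-2\,\mathsf E'\right),\qquad h(\nu)\sim4\,\ee^{-2\pi\nu}\quad\text{for }\nu\to\infty\,.
\end{equation}
\end{thm}

Without memory, the minimum deficit per mode of a tight family of measurements is asymptotic to $1/(24\nu^2)$ (Proposition \ref{prop:nomem}).
For these data, the memory therefore lowers the energy needed to reach a deficit $\delta$ from order $\delta^{-1/2}$ to order $\ln(1/\delta)$.

Our second result concerns all the \emph{extremizable} data, \emph{i.e.}, those for which the supremum in \eqref{eq:F} is achieved.
We fix a maximizer $\alpha_0$ and define
\begin{equation}\label{eq:C}
\Pi_i=\alpha_0B_i^T\left(B_i\alpha_0B_i^T\right)^{-1}B_i\,,\qquad\mathcal C=\left\{T\in\mathbb R^{2m\times2m}:\Pi_i\,T=T\,\Pi_i^T\text{ for all }i\right\},
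\end{equation}
\begin{equation}\label{eq:c}
c=\inf\left\{\tr\left[\alpha+(\Delta-\Omega)\,\alpha^{-1}(\Delta-\Omega)^T\right]:\alpha,\Omega\in\mathcal C,\ \alpha>0,\ \Omega^T=-\Omega\right\}.
\end{equation}

\begin{thm}\label{thm:rate}
Let $(\mathbf B,\mathbf p)$ be an extremizable datum.
\begin{enumerate}
\item If $\Delta\in\mathcal C$, a Gaussian state without memory achieves equality in \eqref{eq:GSSA}.
\item If $\Delta\notin\mathcal C$, no state achieves equality in \eqref{eq:GSSA}.
More precisely, $c>0$, there is $C>0$ depending only on the datum such that $\delta(E)\ge C^{-1}E^{-4}\,\ee^{-8\pi E/c}$ for any $E\ge m/2$, and
\begin{equation}
\lim_{E\to\infty}\frac{\ln\delta(E)}E=-\frac{8\pi}c\,.
\end{equation}
\end{enumerate}
\end{thm}

The constant $c$ is the value of a semidefinite program.
If $\mathcal C=\mathbb R\,\alpha_0$, it equals $2\sqrt{\tr\alpha_0\,\tr\alpha_0^{-1}}$.
We do not treat the data that are not extremizable.

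The inequality \eqref{eq:GSSA} for position and momentum is due to Frank and Lieb [\onlinecite{FL}].
Furrer \emph{et al.} [\onlinecite{Furrer}] proved its tripartite form for general memories, and showed that it is sharp by means of two-mode squeezed states.
The deficit of such states decays only as an inverse power of the energy, hence Theorem \ref{thm:exact} shows that they are far from optimal.
Gaussian states with diverging energy also prove the sharpness of the uncertainty relations with memory for the Wehrl entropy [\onlinecite{Wehrl}].
Recent sharp results for bosonic systems include the entropy photon-number inequality [\onlinecite{EPnI}], the entropy bounds with a quadratic energy term of [\onlinecite{GA}], and the uncertainty relations of [\onlinecite{four,corr}].
They concern entropies without a quantum memory, and we do not use them.
To the best of our knowledge, neither the value of $\delta(E)$ nor its order of decay was known, even for the position and the momentum of one mode.

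The proofs assign to each state a conditional covariance matrix $V(s)$ and a Fisher information matrix $J(s)$, which depend on a parameter $s\in(-1/2,1/2)$.
The underlying scalar products come from the theory of monotone metrics [\onlinecite{Petz,LR}], and Beigi and Mehrabi [\onlinecite{BM}] have used them to study the entropy of quantum convolutions.
For Theorem \ref{thm:exact}, the addition formula for $\dn$ shows that an explicit Gaussian state is optimal to first order.
We then drive any other state towards it with a sequence of weak beam splitters.
This step adapts the rotation argument of Lieb [\onlinecite{Lieb}] and of Geng and Nair [\onlinecite{GN}] (see also [\onlinecite{HZH}] for the mixing of states with memory), together with the classical relation between Fisher information and estimation error [\onlinecite{GSV}].
For Theorem \ref{thm:rate}, we continue $J(s)^{-1}$ to complex $s$.
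A small deficit forces this matrix to be close to $\mathcal C+\ii\,\mathcal C$ on $(-1/2,1/2)$, while the commutation relations force it to behave as $\ii s\Delta$ at infinity.
The Poisson--Jensen inequality gives the energy needed to meet both requirements.

In Section \ref{sec:prel} we list the known results that we need.
In Section \ref{sec:Fisher} we introduce $V$ and $J$ and use them to bound the conditional entropies.
In Section \ref{sec:states} we build the optimal states.
Sections \ref{sec:proof1} and \ref{sec:proof2} contain the proofs of the two theorems.
Section \ref{sec:appl} contains three applications:
\begin{itemize}
\item the optimal uncertainty relation with quantum memory for one mode with given variances;
\item the strictness of the linear form of the generalized Entropy Power Inequality of [\onlinecite{DPT}];
\item the optimal finite-energy bound on the correlations before and after a two-mode squeezing.
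\end{itemize}

\section{Preliminaries}\label{sec:prel}

Integrals in $\dd s$ are always over $(-1/2,1/2)$, and $P_\pm=(I\pm\ii\Delta)/2$ are the spectral projectors of $\ii\Delta$.
We write $\rho(O)=\mathrm{Tr}[\rho\,O]$.
For $x\in\mathbb R^{2m}$, let $D_x$ be the displacement operator with $D_x^\dag R_jD_x=R_j+x_j$, and let $\rho_x=D_x\,\rho\,D_x^\dag$.
If $\rho$ has finite energy, $x\mapsto\rho_x$ is continuously differentiable in the trace norm with bounded derivative.
Denoting by $\partial_l\rho$ the derivatives at $x=0$, we have for any bounded operator $O$ on $XM$
\begin{equation}\label{eq:comm}
\rho([R_j,O])=\ii\sum_l\Delta_{jl}\,\partial_l\rho(O)\,.
\end{equation}
For any real $\beta>0$, the heat semigroup is $\mathcal N_\beta(\rho)=\mathbb E\,\rho_Z$, where $Z$ is a centered Gaussian vector with covariance matrix $\beta$.
Besides \eqref{eq:GSSA}, we take the following two facts from [\onlinecite{DPT}].

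\begin{lem}[{[\onlinecite[Theorem 4]{DPT}]}]\label{lem:ext}
A real $\alpha_0>0$ maximizes $F$ iff the matrices in \eqref{eq:C} satisfy $\sum_ip_i\Pi_i=I$.
\end{lem}

\begin{lem}[{[\onlinecite[Lemma 1 and Propositions 2, 5 and 10]{DPT}]}]\label{lem:heat}
Let $\rho\in\mathcal S(XM)$, let $B$ be admissible, let $\beta>0$, and let $\phi(t)$ be the value of $S(Y|M)$ in the state $\mathcal N_{t\beta}(\rho)$.
Then, $\phi$ is finite, continuous and concave on $[0,\infty)$, the increment $\phi(t)-\phi(0)$ is the mutual information between $YM$ and the random displacement, and
$\phi(t)=\frac12\ln\det(\ee\,t\,B\beta B^T)+o(1)$ for $t\to\infty$.
\end{lem}

The choice $B=I$ gives $Y=X$.
For the standard identities for elliptic functions that we use, see [\onlinecite[Chapters 19 and 22]{NIST}] and [\onlinecite[Section 8.14]{GR}].
We recall in particular that
\begin{equation}\label{eq:kas}
k'\sim4\,\ee^{-\pi\nu}\qquad\text{for }\nu\to\infty\,.
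\end{equation}

\section{Conditional covariance and Fisher information}\label{sec:Fisher}

In this section, we bound the conditional entropies of any state from both sides by integrals of log-determinants.

Let $\rho\in\mathcal S(XM)$.
For $|s|<1/2$ and bounded operators $O,O'$ on $XM$, we set
\begin{equation}
\langle O,O'\rangle_s=\left(\tfrac12+s\right)\rho\left(O^\dag O'\right)+\left(\tfrac12-s\right)\rho\left(O'O^\dag\right).
\end{equation}
The associated seminorms are equivalent, so quotient and completion give a single space $\mathcal L$.
On this space
\begin{equation}
\langle O,O'\rangle_s=\langle O,(1+s\Theta)\,O'\rangle_0\,,\qquad\langle O,\Theta\,O'\rangle_0=\rho\left([O^\dag,O']\right),
\end{equation}
where $\Theta$ is self-adjoint with $\|\Theta\|\le2$.
Since the energy is finite, each $R_j$ belongs to $\mathcal L$ as the limit of its bounded truncations.
Let $\mathcal L_M\subseteq\mathcal L_{YM}$ be the closures of the von Neumann algebras of $M$ and of $YM$.
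We arrange elements of $\mathcal L$ in rows, such as $R=(R_1,\ldots,R_{2m})$, and write $\langle U,U'\rangle_s$ for the matrix with entries $\langle U_j,U'_l\rangle_s$.
For example, $\langle R,R\rangle_s=\Gamma+\ii s\Delta$, where $\Gamma$ is real and symmetric with $\tr\Gamma=2E(\rho)$.

\begin{defn}
The \emph{residual} $N$ is $R$ minus its $\langle\cdot,\cdot\rangle_s$-orthogonal projection onto $\mathcal L_M$, and the \emph{score} is $L=(1+s\Theta)^{-1}\Theta R\;\ii\Delta$.
The \emph{conditional covariance matrix} and the \emph{Fisher information matrix} are
\begin{equation}
V(s)=\langle N,N\rangle_s\,,\qquad J(s)=\langle L,L\rangle_s\,.
\end{equation}
\end{defn}

By \eqref{eq:comm}, the score is characterized by
\begin{equation}\label{eq:score}
\langle L_j,O\rangle_s=\partial_j\rho(O)\qquad\text{for any bounded }O\,.
\end{equation}
If $B$ is admissible and $O$ belongs to the algebra of $YM$, then $\rho_x(O)$ depends only on $Bx$.
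Hence the projection of $L$ onto $\mathcal L_{YM}$ equals $L^YB$ for a unique row $L^Y$, and we set $J_Y(s)=\langle L^Y,L^Y\rangle_s$.

\begin{prop}[Integral representations]\label{prop:rep}
There are finite positive matrix-valued measures $\lambda$ and $\mu$ on $[-2,2]$, with $\int\mu(\dd x)=\Gamma$ and $\int x\,\mu(\dd x)=\ii\Delta$, such that
\begin{equation}\label{eq:rep}
V(s)=\Gamma+\ii s\Delta-\int\frac{\lambda(\dd x)}{1+sx}\,,\qquad J(s)=\ii\Delta\left(\int\frac{x^2\,\mu(\dd x)}{1+sx}\right)\ii\Delta\,.
\end{equation}
Moreover, $V(-s)=\overline{V(s)}$.
\end{prop}
\begin{proof}
We take for $\mu$ the spectral measure of $\Theta$ in the vectors $R$.
Let $\mathsf P$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projector onto $\mathcal L_M$.
The quadratures commute with the operators on $M$, so $\mathsf P\Theta R=0$.
The $\langle\cdot,\cdot\rangle_s$-projection of $R$ onto $\mathcal L_M$ is then $(1+s\mathsf P\Theta\mathsf P)^{-1}\mathsf PR$, and we take for $\lambda$ the spectral measure of $\mathsf P\Theta\mathsf P$ in the vectors $\mathsf PR$.
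Finally, $O\mapsto O^\dag$ is antiunitary from $\langle\cdot,\cdot\rangle_s$ to $\langle\cdot,\cdot\rangle_{-s}$ and preserves $R$ and $\mathcal L_M$.
\end{proof}

\begin{prop}[Cram\'er--Rao and Stam inequalities]\label{prop:CR}
For any admissible $B$,
\begin{equation}\label{eq:CR}
B^TJ_YB\le J\,,\qquad\left(BVB^T\right)^{-1}\le J_Y\le\left(BJ^{-1}B^T\right)^{-1},
\end{equation}
\begin{equation}\label{eq:apriori}
\frac{1-2|s|}{8E(\rho)}\,I\le J(s)^{-1}\le V(s)\le2E(\rho)\,I\,.
\end{equation}
If $J^{-1}=V$, then $L=NV^{-1}$.
For any $\beta>0$, the matrices $V_\beta$ and $J_\beta$ of the state $\mathcal N_\beta(\rho)$ satisfy
\begin{equation}\label{eq:Stam}
V_\beta\le V+\beta\,,\qquad J_\beta^{-1}\ge J^{-1}+\beta\,.
\end{equation}
\end{prop}
\begin{proof}
We have $\langle L,R\rangle_s=(\ii\Delta)^2=I$, and $L$ is orthogonal to $\mathcal L_M$ by \eqref{eq:score}.
Hence $\langle L,N\rangle_s=I$, and $J$ and $V$ are invertible.
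The entries of $NB^T$ lie in $\mathcal L_{YM}$, so $\langle L^Y,NB^T\rangle_s=I$.
The Gram matrix of $L^Y-NB^T(BVB^T)^{-1}$ is therefore $J_Y-(BVB^T)^{-1}$.
This proves the lower bound on $J_Y$ and, for $B=I$, the statement on equality.
Projections decrease Gram matrices, so $B^TJ_YB\le J$, which is equivalent to the upper bound on $J_Y$.
The outer bounds in \eqref{eq:apriori} follow by taking traces in \eqref{eq:rep}.

Let $Z$ be a centered Gaussian vector with covariance matrix $\beta$.
The map $O\mapsto D_Z^\dag OD_Z$ embeds the space associated with $\mathcal N_\beta(\rho)$ isometrically into the square-integrable $\mathcal L$-valued functions of $Z$.
It fixes $\mathcal L_M$ and sends $R$ to $R+Z^T$, so $V_\beta\le V+\beta$.
By \eqref{eq:score} and Gaussian integration by parts, both $L$ and $Z^T\beta^{-1}$ project onto the score of $\mathcal N_\beta(\rho)$.
These two rows are orthogonal, hence for any $v,w\in\mathbb C^{2m}$
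\begin{equation}
v^\dag J_\beta\,v\le w^\dag J\,w+(v-w)^\dag\beta^{-1}(v-w)\,.
\end{equation}
The minimum over $w$ of the right-hand side is $v^\dag(J^{-1}+\beta)^{-1}v$.
\end{proof}

The next result identifies the Fisher information of [\onlinecite{DPT}] with an average of $J_Y$.
We prove it in Appendix \ref{app:dB}.

\begin{prop}[De Bruijn identity]\label{prop:dB}
The right derivative of the function $\phi$ of Lemma \ref{lem:heat} is
\begin{equation}
\phi'(t)=\frac12\int\tr\left[B\beta B^TJ_Y(s)\right]\dd s\,,
\end{equation}
where $J_Y$ is computed in the state $\mathcal N_{t\beta}(\rho)$.
\end{prop}

\begin{prop}[Entropy bounds]\label{prop:bounds}
For any $\rho\in\mathcal S(XM)$ and any admissible $B$,
\begin{equation}
\frac12\int\ln\det\left(\ee\,BJ(s)^{-1}B^T\right)\dd s\le S(Y|M)\le\frac12\int\ln\det\left(\ee\,BV(s)B^T\right)\dd s\,.
\end{equation}
\end{prop}
\begin{proof}
Let $\beta=I$, and let $\phi_-(t)$ and $\phi_+(t)$ be the two integrals with $J^{-1}+tI$ and $V+tI$ in place of $J^{-1}$ and $V$.
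They are finite and continuous on $[0,\infty)$ by \eqref{eq:apriori}.
Proposition \ref{prop:dB}, \eqref{eq:CR} and \eqref{eq:Stam} give $\phi_+'\le\phi'\le\phi_-'$ for $t>0$.
By Lemma \ref{lem:heat}, $\phi-\phi_\pm\to0$ for $t\to\infty$.
Therefore $\phi_-(0)\le\phi(0)\le\phi_+(0)$.
\end{proof}

For Gaussian states without memory, both bounds reduce to a known integral formula for the entropy [\onlinecite{RRBLT}].
Let us define
\begin{equation}
\mathcal G(A_1,A_2)=f+\frac12\int\left(\sum_ip_i\ln\det\left(B_iA_1(s)B_i^T\right)-\ln\det A_2(s)\right)\dd s\,.
\end{equation}
This functional increases with $A_1$ and decreases with $A_2$.
Since $\sum_ip_in_i=2m$, it does not change if both arguments are multiplied by the same positive scalar.
Proposition \ref{prop:bounds} gives
\begin{equation}\label{eq:G}
\D(\rho)\ge\mathcal G\left(J^{-1},V\right),\qquad\text{with equality if }J^{-1}=V\,.
\end{equation}

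\section{The optimal states}\label{sec:states}

In this section, we build Gaussian states with a prescribed conditional covariance matrix, and we introduce the functions that we will prescribe.

\begin{prop}\label{prop:real}
Let $\gamma$ be a real symmetric matrix, and let $(C_j,\nu_j)$ be a finite or infinite sequence with $C_j\in\mathbb R^{2m\times2}$ and $\nu_j>1/2$, such that $\nu_j-1/2$ decays exponentially.
Suppose that for $|s|<1/2$ the series
\begin{equation}\label{eq:real}
A(s)=\gamma+\ii s\Delta-\sum_jC_j\left(\nu_jI_2+\ii s\Delta_2\right)^{-1}C_j^T
\end{equation}
converges to a positive semidefinite matrix.
Then, there is a centered Gaussian state $\omega\in\mathcal S(XM)$, with one memory mode for each $j$, such that
\begin{equation}
V=J^{-1}=A\,,\qquad E(\omega)=\frac12\tr\gamma\,,\qquad\D(\omega)=\int\left(f-F(A(s))\right)\dd s\,.
\end{equation}
\end{prop}
\begin{proof}
Let $A_r\ge A$ be obtained by keeping the first $r$ terms of the series.
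Let $\Gamma_r$ be the real symmetric matrix with diagonal blocks $\gamma$ and $\bigoplus_{j\le r}\nu_jI_2$ and upper off-diagonal block $(C_1\cdots C_r)$.
Then $A_r(s)$ is the Schur complement of the memory block of $\Gamma_r+\ii s\Delta_{2m+2r}$.
By continuity $A_r(1/2)\ge0$, so $\Gamma_r$ is the covariance matrix of a centered Gaussian state $\omega_r$.

The quadratures of all the $m+r$ modes satisfy
\begin{equation}
\langle R_j,O\rangle_s=\sum_l\left(\Gamma_r+\ii s\Delta_{2m+2r}\right)_{jl}\partial_l\omega_r(O)\,.
\end{equation}
This follows for Weyl operators from the Gaussian characteristic function, and for any $O$ by density.
The score for the displacements of all the modes is then linear in the quadratures and has Gram matrix $(\Gamma_r+\ii s\Delta_{2m+2r})^{-1}$.
The block associated with $X$ is $A_r^{-1}$, which is thus the Fisher information matrix of $\omega_r$.
Projecting $R$ onto the span of the quadratures of the memory shows that the conditional covariance matrix of $\omega_r$ is at most $A_r$.

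Let $M$ be the Fock space of all the memory modes, and let us complete $\omega_r$ with the vacuum on the modes $j>r$.
For $r'>r$, the state $\omega_{r'}$ has marginal $\omega_r$, and it has a photon in the modes $j>r$ with probability at most $\sum_{j>r}(\nu_j-1/2)$.
By the gentle measurement lemma, the sequence converges in the trace norm to a state $\omega$ with marginals $\omega_r$.
Its marginal on $M$ is a product of thermal states with summable entropies, so $\omega\in\mathcal S(XM)$.
The operators acting on finitely many modes are dense in $\mathcal L$, so $J=\lim_rA_r^{-1}$.
We conclude that $A=J^{-1}\le V\le\lim_rA_r=A$, and \eqref{eq:G} gives the deficit.
\end{proof}

We now fix $\nu>1/2$ and define, with the notation \eqref{eq:k},
\begin{equation}
\varphi(u)=\frac{1+k'\sn\nu u}{\dn\nu u}=\sqrt{\frac{1+k'\sn\nu u}{1-k'\sn\nu u}}\,,\qquad d(u)=\frac{\cn\nu u}{1-\sn\nu u}\,,\qquad\tau=\frac{\K'}\nu\,,\qquad\tau_j=(4j+1)\,\tau\,.
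\end{equation}
The function $\varphi$ has period $4\tau$ and is symmetric about $\tau$.
The function $d$ maps $[-\tau,\tau)$ onto $[0,\infty)$ and satisfies
\begin{equation}\label{eq:d}
d(0)=1\,,\qquad d'(0)=\nu\,,\qquad d'(u)=\frac\nu2\left(1+d(u)^2\right)\dn\nu u\le\frac\nu2\left(1+d(u)^2\right).
\end{equation}

\begin{lem}\label{lem:phi}
We have
\begin{equation}\label{eq:sech}
\varphi(u)=\frac1{k\nu}\sum_{j\in\mathbb Z}\sech\frac{u-\tau_j}2\,,\qquad d(u)=\frac1{k\nu}\sum_{j\in\mathbb Z}\frac1{\sinh\frac{\tau_j-u}2}\,.
\end{equation}
Moreover, for any $v\in\mathbb R$ there is a nonincreasing function $G_v$ on $(0,\infty)$ such that for any $u\in\mathbb R$
\begin{equation}\label{eq:add}
\frac{\varphi(u+v)+\varphi(u-v)}{2\,\varphi(u)}=G_v(\varphi(u))\,.
\end{equation}
\end{lem}
\begin{proof}
In the variable $u$, the quarter periods of the Jacobi functions are $\tau$ and $\ii\pi$.
The shift formulas give $k\,\varphi(u+\tau)=\dn\nu u+k'\cn\nu u$ and $\varphi(u+\ii\pi)=\ii\,d(u)$.
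Then \eqref{eq:sech} follows from the classical expansions
\begin{equation}\label{eq:dnseries}
\dn\nu u=\frac1{2\nu}\sum_{j\in\mathbb Z}\sech\frac{u-2j\tau}2\,,\qquad k'\cn\nu u=\frac1{2\nu}\sum_{j\in\mathbb Z}(-1)^j\sech\frac{u-2j\tau}2\,.
\end{equation}
Let us apply the first expansion with the parameter $\tilde\nu$ for which $\tau$ is doubled, and let $\kappa$ be the modulus of the corresponding Jacobi functions.
Comparing with \eqref{eq:sech}, we find that $\varphi(u+\tau)$ is a positive multiple of $\dn(\tilde\nu u,\kappa)$.
With modulus $\kappa$, the addition formula reads
\begin{equation}
\frac{\dn(x+y)+\dn(x-y)}{2\dn x}=\frac{\dn y}{\cn^2y+\dn^2x\,\sn^2y}\,,
\end{equation}
and the right-hand side is nonincreasing in $\dn x$.
\end{proof}

From now on, $s$ and $u$ are related by
\begin{equation}
s=\frac12\tanh\frac u2\,,\qquad\sqrt{\tfrac14-s^2}=\frac1{2\cosh(u/2)}\,,\qquad\dd s=\frac{\dd u}{4\cosh^2(u/2)}\,.
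\end{equation}

\begin{lem}\label{lem:a}
For any $v\in[-\tau,\tau)$ there are summable $c_j>0$ such that
\begin{equation}\label{eq:a}
a_v(s):=\sqrt{\tfrac14-s^2}\;\varphi(u+v)=d'(v)+d(v)\,s-\sum_{j\in\mathbb Z}\frac{c_j}{1+sx_j}\,,\qquad x_j=-2\tanh\frac{\tau_j-v}2\,.
\end{equation}
Consequently, applying $a_v$ to the Hermitian matrix $\ii s\Delta_2$ gives
\begin{equation}\label{eq:amat}
a_v(\ii s\Delta_2)=d'(v)\,I_2+d(v)\,\ii s\Delta_2-\sum_{j\in\mathbb Z}C_j\left(\nu_jI_2+\ii s\Delta_2\right)^{-1}C_j^T\,,
\end{equation}
where the $C_j$ are real and $\nu_j-1/2>0$ decays exponentially in $|j|$.
\end{lem}
\begin{proof}
For any $b\ne0$, we have the partial fraction decomposition
\begin{align}
\sqrt{\tfrac14-s^2}\,\sech\frac{u-b}2&=\frac{1-4s^2}{2\cosh\frac b2\left(1-2s\tanh\frac b2\right)}\nonumber\\
&=\frac{\cosh\frac b2}{2\sinh^2\frac b2}+\frac s{\sinh\frac b2}-\frac1{2\cosh\frac b2\,\sinh^2\frac b2\left(1-2s\tanh\frac b2\right)}\,.
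\end{align}
Summing over $b=\tau_j-v$ and using \eqref{eq:sech} gives \eqref{eq:a}.
For \eqref{eq:amat}, we take $\nu_j=1/|x_j|$ and $C_j=\sqrt{c_j\nu_j}\,\mathrm{diag}(1,\operatorname{sgn}x_j)$.
\end{proof}

\section{Proof of Theorem 1}\label{sec:proof1}

Let the datum be isotropic.
For $x=0$ the matrix in \eqref{eq:iso} is real and has trace $2m$, so it equals $I$.
Lemma \ref{lem:ext} then gives $f=F(I)$.
Let $\kappa_{il}\in[-1,1]$ be the eigenvalues of the compression of $\ii\Delta$ to the row space of $B_i$.
They are symmetric about zero, hence
\begin{equation}
\Psi(x)=\frac14\sum_i\sum_{l=1}^{n_i}p_i\ln\frac{1-\kappa_{il}^2x^2}{1-x^2}
\end{equation}
is even, and it is nondecreasing on $[0,1)$.

\subsection{Achievability}

Let $a=a_0$ and
\begin{equation}\label{eq:A}
A(s)=a(\ii s\Delta)=a(s)P_++a(-s)P_-=\frac{\sqrt{1/4-s^2}}{\dn\nu u}\left(I+\ii k'\sn(\nu u)\,\Delta\right).
\end{equation}
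By \eqref{eq:d}, Lemma \ref{lem:a} and Proposition \ref{prop:real}, there is a centered Gaussian state $\omega$ with $V=J^{-1}=A$ and energy $m\nu$, and $\D(\omega)$ is the right-hand side of \eqref{eq:exact}.
We evaluate this integral for tight families of measurements in Appendix \ref{app:h}.
It remains to prove that $\D(\rho)\ge\D(\omega)$ whenever $E(\rho)\le m\nu$.

\begin{rem}
For $m=1$, the memory of $\omega$ consists of thermal modes with inverse temperatures $\tau,3\tau,5\tau,\ldots$, where $\tau=\pi\K(k')/\K(k)$.
Peschel and Chung [\onlinecite{PC}] found the same spectrum for one half of an infinite harmonic chain in its ground state.
\end{rem}

\subsection{First-order optimality}

The gradient of $-2F$ at $A(s)$ is
\begin{equation}
W(s)=\sum_ip_i\,B_i^T\left(B_iA(s)B_i^T\right)^{-1}B_i-A(s)^{-1}\,.
\end{equation}

\begin{prop}\label{prop:KKT}
Any $\rho\in\mathcal S(XM)$ with $E(\rho)\le m\nu$ satisfies $\int\tr[W(s)V(s)]\,\dd s\ge0$.
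\end{prop}
\begin{proof}
Let $\xi=k'\sn\nu u$.
By isotropy, $W(s)$ is a real combination of $P_+$ and $P_-$.
Its two coefficients are fixed by $\tr[WA]=0$, which expresses the scale invariance of $F$, and by $\frac14(a(s)+a(-s))\tr[W\,\ii\Delta]=\Psi'(\xi)$.
We find
\begin{equation}
W(s)=w(s)P_++w(-s)P_-\,,\qquad w(s)=\frac{\psi(u)}{a(s)}\,,\qquad\psi(u)=\frac{\left(1-\xi^2\right)\Psi'(\xi)}m\,.
\end{equation}
The function $\psi$ is bounded, odd, $4\tau$-periodic and symmetric about $\tau$, and it satisfies $\psi\,(\varphi-1)\ge0$.
In particular, $w$ is integrable, $\int w\,a\,\dd s=0$, and $\psi$ has zero mean over a period.

We claim that, with $x_j=-2\tanh(\tau_j/2)$,
\begin{equation}\label{eq:U}
U(x):=\int\frac{w(s)}{1+sx}\,\dd s\le0\quad\text{for }|x|<2\,,\qquad U(x_j)=0\quad\text{for }j\in\mathbb Z\,.
\end{equation}
Indeed, let $x=-2\tanh(b/2)$ and $v=b-\tau$.
Changing variable to $u$ and summing over the periods with \eqref{eq:sech}, we get
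\begin{equation}
\frac{2\,U(x)}{\cosh(b/2)}=\int_{\mathbb R}\frac{\psi(u)}{\varphi(u)}\,\sech\frac{u-b}2\,\dd u=k\nu\int_{-\tau}^{3\tau}\psi(u)\,\frac{\varphi(u-v)}{\varphi(u)}\,\dd u\,.
\end{equation}
If $b=\tau_j$, then $v$ is a period and the last integral vanishes.
In general, the reflection $u\mapsto2\tau-u$ shows that this integral is even in $v$.
By \eqref{eq:add}, it equals
\begin{equation}
\int_{-\tau}^{3\tau}\psi\,G_v(\varphi)\,\dd u=\int_{-\tau}^{3\tau}\psi\left(G_v(\varphi)-G_v(1)\right)\dd u\le0\,,
\end{equation}
which proves \eqref{eq:U}.

By Proposition \ref{prop:rep}, $\int\tr[WV]\,\dd s=2m\int w\,q\,\dd s$, where
\begin{equation}
q(s)=\frac{\tr[P_+V(s)]}m=\frac{E(\rho)}m+s-\int\frac{\lambda_+(\dd x)}{1+sx}\,,\qquad\lambda_+=\frac{\tr[P_+\lambda]}m\ge0\,.
\end{equation}
Since $q\ge0$, the last integral is bounded in $s$.
Hence $\lambda_+$ has no atoms at $\pm2$, and Fubini's theorem applies.
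From \eqref{eq:a} and \eqref{eq:U},
\begin{equation}
\int w\,q\,\dd s=\int w\,(q-a)\,\dd s=\left(\frac{E(\rho)}m-\nu\right)U(0)-\int U\,\dd\lambda_++\sum_jc_j\,U(x_j)\ge0\,.\qedhere
\end{equation}
\end{proof}

\subsection{Global optimality}

Let $\rho\in\mathcal S(XM)$, and let $\tilde X\tilde M$ be an independent system in the state $\omega$.
For $0<\varepsilon<1$, a beam splitter maps $X\tilde X$ to the systems $X'X''$ with quadratures
\begin{equation}\label{eq:BS}
R'=\sqrt{1-\varepsilon}\,R-\sqrt\varepsilon\,\tilde R\,,\qquad R''=\sqrt\varepsilon\,R+\sqrt{1-\varepsilon}\,\tilde R\,.
\end{equation}
Let $\rho'$ be the global state, regarded as a state of $X'$ with memory $X''M\tilde M$.
Let $\rho''$ be its marginal on $X''$ with memory $M\tilde M$.
Both memories have finite entropy, and $E(\rho')=(1-\varepsilon)E(\rho)+\varepsilon m\nu$.
In this subsection, primes and tildes indicate the state to which a quantity refers.

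\begin{prop}\label{prop:mix}
We have
\begin{gather}
\D(\rho)+\D(\omega)\ge\D(\rho')+\D(\rho'')\,,\label{eq:super}\\
J'=(1-\varepsilon)J+\varepsilon A^{-1}\,,\qquad(V')^{-1}\ge(1-\varepsilon)V^{-1}+\varepsilon A^{-1}\,,\label{eq:prime}\\
(J'')^{-1}\ge(1-\varepsilon)\left(A+\varepsilon V'\right),\qquad V''\le(1-\varepsilon)A+\varepsilon V\,.\label{eq:second}
\end{gather}
\end{prop}
\begin{proof}
The pair $Y_i'Y_i''$ is obtained from $Y_i\tilde Y_i$ by the rotation \eqref{eq:BS}, which preserves both von Neumann and differential entropies.
The chain rule and the data-processing inequality give
\begin{align}
S(Y_i|M)+S(\tilde Y_i|\tilde M)&=S(Y_i''|M\tilde M)+S(Y_i'|Y_i''M\tilde M)\nonumber\\
&\ge S(Y_i''|M\tilde M)+S(Y_i'|X''M\tilde M)\,.
\end{align}
With $X$ in place of $Y_i$ the same relation is an equality, and \eqref{eq:super} follows.

We now work in the space $\mathcal L$ of $\rho\otimes\omega$.
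There, $L$ and $\tilde L$ still satisfy \eqref{eq:score} for the displacements of $X$ and of $\tilde X$.
Scores and residuals have zero mean, so those of $\rho$ are orthogonal to those of $\omega$.
The identity $L'=\sqrt{1-\varepsilon}\,L-\sqrt\varepsilon\,\tilde L$ gives the formula for $J'$.
The row $R''$ differs from $\sqrt\varepsilon\,N+\sqrt{1-\varepsilon}\,\tilde N$ by elements of $\mathcal L_{M\tilde M}$, which gives the bound on $V''$.

Let $\mathsf P$ be the $\langle\cdot,\cdot\rangle_s$-orthogonal projector onto $\mathcal L_{X''M\tilde M}$.
A displacement of $\tilde X$ by $x$ displaces $X''$ by $\sqrt{1-\varepsilon}\,x$, so $\mathsf P\tilde L=\sqrt{1-\varepsilon}\,L''$.
On the other hand, $\tilde L=\tilde NA^{-1}$ by Proposition \ref{prop:CR}, and $\tilde R=\sqrt{1-\varepsilon}\,R''-\sqrt\varepsilon\,R'$.
Hence $(1-\mathsf P)\tilde L=-\sqrt\varepsilon\,N'A^{-1}$, and Pythagoras' theorem gives
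\begin{equation}\label{eq:Pyth}
(1-\varepsilon)J''=A^{-1}-\varepsilon A^{-1}V'A^{-1}\,.
\end{equation}
The bound on $(J'')^{-1}$ follows from $(I-T)^{-1}\ge I+T$ for $0\le T<I$.
Finally, inserting $J''\ge(V'')^{-1}\ge((1-\varepsilon)A+\varepsilon V)^{-1}$ in \eqref{eq:Pyth} gives
\begin{equation}
\varepsilon V'\le A-A\left(A+\tfrac\varepsilon{1-\varepsilon}V\right)^{-1}A=\left(A^{-1}+\tfrac{1-\varepsilon}\varepsilon V^{-1}\right)^{-1},
\end{equation}
which is the bound on $V'$.
\end{proof}

Let now $E(\rho)\le m\nu$, so that also $E(\rho')\le m\nu$.
By \eqref{eq:apriori} and \eqref{eq:A}, we have $V,V'\le\zeta A$, where $\zeta(s)=C/\sqrt{1/4-s^2}$ is integrable and $C$ depends only on $m$ and $\nu$.
In particular,
\begin{equation}
\mathcal H(\rho)=\frac12\int\tr\left[A^{-1}V\right]\dd s
\end{equation}
is bounded uniformly in $M$ and $\rho$.
For any $n\times n$ matrices with $\Sigma>0$ and $0\le T\le\zeta\Sigma$,
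\begin{equation}
0\le\varepsilon\tr\left[\Sigma^{-1}T\right]-\ln\frac{\det(\Sigma+\varepsilon T)}{\det\Sigma}\le n\left(\varepsilon\zeta-\ln(1+\varepsilon\zeta)\right),
\end{equation}
and the integral in $\dd s$ of the right-hand side is $o(\varepsilon)$ by dominated convergence.
Therefore, uniformly in $M$ and $\rho$,
\begin{align}
\D(\rho'')&\overset{\mathrm{(a)}}\ge\mathcal G\left(A+\varepsilon V',\,A+\tfrac\varepsilon{1-\varepsilon}V\right)\nonumber\\
&\ge\D(\omega)+\frac\varepsilon2\int\tr\left[WV'\right]\dd s+\varepsilon\left(\mathcal H(\rho')-\mathcal H(\rho)\right)-o(\varepsilon)\nonumber\\
&\overset{\mathrm{(b)}}\ge\D(\omega)+\varepsilon\left(\mathcal H(\rho')-\mathcal H(\rho)\right)-o(\varepsilon)\,,
\end{align}
where (a) uses \eqref{eq:G} and \eqref{eq:second}, and (b) is Proposition \ref{prop:KKT} applied to $\rho'$.
With \eqref{eq:super} we get
\begin{equation}\label{eq:step}
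\D(\rho)\ge\D(\rho')+\varepsilon\left(\mathcal H(\rho')-\mathcal H(\rho)\right)-o(\varepsilon)\,.
\end{equation}

We fix $t>0$ and iterate the map $\rho\mapsto\rho'$ for $r=\lceil t/\varepsilon\rceil$ times, each time with a new copy of $\omega$.
By \eqref{eq:prime}, the matrices of the final state satisfy
\begin{equation}
J_r\le A^{-1}+\ee^{-t}J\,,\qquad V_r\le\frac A{1-\ee^{-t}}\,.
\end{equation}
When we sum the inequalities \eqref{eq:step}, the terms with $\mathcal H$ telescope to $O(\varepsilon)$, and the errors add up to $r\,o(\varepsilon)$.
Applying \eqref{eq:G} to the final state and letting $\varepsilon\to0$, we obtain
\begin{equation}
\D(\rho)\ge\mathcal G\left(\left(A^{-1}+\ee^{-t}J\right)^{-1},\,\frac A{1-\ee^{-t}}\right).
\end{equation}
For $t\to\infty$ the right-hand side tends to $\mathcal G(A,A)=\D(\omega)$, by \eqref{eq:apriori} and dominated convergence.
This concludes the proof.

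\section{Proof of Theorem 2}\label{sec:proof2}

For any matrix $T$, let $\hat T=\alpha_0^{-1/2}T\alpha_0^{-1/2}$.
The matrices $b_i=(B_i\alpha_0B_i^T)^{-1/2}B_i\alpha_0^{1/2}$ have orthonormal rows, and by Lemma \ref{lem:ext} the orthogonal projectors $\pi_i=b_i^Tb_i$ satisfy $\sum_ip_i\pi_i=I$.
A matrix $T$ belongs to $\mathcal C_{\mathbb C}=\mathcal C+\ii\,\mathcal C$ iff $\hat T$ commutes with every $\pi_i$.
In particular, $\mathcal C$ contains $\alpha_0$ and is closed under transposition.

\subsection{Upper bound}

\begin{lem}\label{lem:quad}
Let $A_0\in\mathcal C_{\mathbb C}$ be positive definite, and let $(1-\eta)A_0\le A\le(1+\eta)A_0$ with $0\le\eta\le1/2$.
Then, $f-F(A)\le m\,\eta^2$.
\end{lem}
\begin{proof}
We write $\hat A=\hat A_0^{1/2}(I+T)\hat A_0^{1/2}$ with $\|T\|\le\eta$.
Since $\hat A_0$ commutes with $\pi_i$,
\begin{equation}
\ln\det\left(b_i\hat Ab_i^T\right)=\tr\left[\pi_i\ln\hat A_0\right]+\ln\det\left(I+b_iTb_i^T\right)\le\tr\left[\pi_i\left(\ln\hat A_0+T\right)\right].
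\end{equation}
Therefore,
\begin{equation}
2\left(f-F(A)\right)=\sum_ip_i\ln\det\left(b_i\hat Ab_i^T\right)-\ln\det\hat A\le\tr\left[T-\ln(I+T)\right]\le2m\,\eta^2\,.\qedhere
\end{equation}
\end{proof}

If $\Delta\in\mathcal C$, we apply Proposition \ref{prop:real} without memory to $A(s)=t\alpha_0+\ii s\Delta\in\mathcal C_{\mathbb C}$ with $t$ large.
Lemma \ref{lem:quad} with $\eta=0$ gives $\D=0$, which proves the first part of the theorem.

From now on, let $\Delta\notin\mathcal C$.
By the Cauchy--Schwarz inequality, the trace in \eqref{eq:c} is at least $2\|\Delta-\Omega\|_1$, so $c>0$.
Let us fix a pair $(\alpha,\Omega)$ as in \eqref{eq:c}, and let $c'$ be the corresponding value of the trace.
The normal form of antisymmetric matrices provides a real invertible $S$ and numbers $d_l\ge0$ such that
\begin{equation}
\alpha=SS^T\,,\qquad\Delta-\Omega=S\left(\bigoplus_{l=1}^md_l\,\Delta_2\right)S^T\,.
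\end{equation}
We choose $t$ such that $t\alpha\pm\ii\Omega/2\ge0$.
For any $\nu>1/2$, we choose $v_l\in[-\tau,\tau)$ with $d(v_l)=d_l$, and we set
\begin{equation}
A(s)=t\alpha+\ii s\Omega+S\left(\bigoplus_{l=1}^ma_{v_l}(\ii s\Delta_2)\right)S^T\,.
\end{equation}
This matrix is positive definite, and by \eqref{eq:amat} it has the form \eqref{eq:real}.
By \eqref{eq:d}, the resulting state has energy at most
\begin{equation}
\frac t2\tr\alpha+\frac\nu4\tr\left[S\left(\bigoplus_{l=1}^m\left(1+d_l^2\right)I_2\right)S^T\right]=\frac t2\tr\alpha+\frac{\nu\,c'}4\,.
\end{equation}
For $\nu\to\infty$ we have $\varphi=1+O(k')$ uniformly.
Hence Lemma \ref{lem:quad} applies with $A_0=(t+\sqrt{1/4-s^2})\,\alpha+\ii s\Omega$ and $\eta=O(k')$.
By \eqref{eq:kas}, the deficit is $O(\ee^{-2\pi\nu})$, so $\delta(E)=O(\ee^{-8\pi E/c'})$.
Since $c'$ can be arbitrarily close to $c$,
\begin{equation}\label{eq:upper}
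\limsup_{E\to\infty}\frac{\ln\delta(E)}E\le-\frac{8\pi}c\,.
\end{equation}

\subsection{Lower bound}

Below, $\sigma_x$ and $\sigma_y$ are Pauli matrices, and $C$ denotes positive constants that depend only on the datum.
We first use duality to reduce the problem to $2\times2$ matrices.

\begin{lem}\label{lem:dual}
There is a positive linear map $\Lambda:\mathbb C^{2m\times2m}\to\mathbb C^{2\times2}$ such that
\begin{equation}
\Lambda(T)_{11}=\tr T\,,\qquad\Lambda(-\ii\Delta)=\frac c2\,\sigma_x\,,\qquad\Lambda(\mathcal C_{\mathbb C})\subseteq\mathrm{span}_{\mathbb C}\{I_2,\sigma_y\}\,.
\end{equation}
\end{lem}
\begin{proof}
The number $c$ is the infimum of $\tr\alpha+\tr\beta$ over the real symmetric $\beta$, the symmetric $\alpha\in\mathcal C$ and the antisymmetric $\Omega\in\mathcal C$ such that
$\left(\begin{smallmatrix}\beta&\Delta-\Omega\\(\Delta-\Omega)^T&\alpha\end{smallmatrix}\right)\ge0$.
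This semidefinite program is strictly feasible and bounded below, so its dual has a maximizer and the same value [\onlinecite{BV}].
Since $\beta$ is free, the optimal multiplier has the form $\left(\begin{smallmatrix}I&-\Xi^T\\-\Xi&\Sigma\end{smallmatrix}\right)\ge0$, and the Lagrangian is $\tr[\alpha(I-\Sigma)]+2\tr[(\Delta-\Omega)\Xi]$.
We thus get real matrices $\Xi$ and $\Sigma\ge\Xi\Xi^T$ such that
\begin{equation}
2\tr[\Delta\Xi]=c\,,\qquad\tr[T\Sigma]=\tr T\,,\qquad\tr\left[\left(T-T^T\right)\Xi\right]=0\qquad\text{for any }T\in\mathcal C\,.
\end{equation}
These identities give the three required properties for
\begin{equation}
\Lambda(T)=\begin{pmatrix}\tr T&\ii\tr[T\Xi]\\-\ii\tr[\Xi^TT]&\tr[T\Sigma]\end{pmatrix}.
\end{equation}
For $T\ge0$, the matrix $\Lambda(T)$ dominates the Hilbert--Schmidt Gram matrix of $T^{1/2}$ and $\ii\,T^{1/2}\Xi$, so $\Lambda$ is positive.
\end{proof}

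\begin{prop}\label{prop:Jensen}
Any $\rho\in\mathcal S(XM)$ satisfies
\begin{equation}
\int\dist\left(J(s)^{-1},\mathcal C_{\mathbb C}\right)^2\dd s\ge C^{-1}\,\ee^{-8\pi E(\rho)/c}\,.
\end{equation}
\end{prop}
\begin{proof}
The formula \eqref{eq:rep} extends $J$ holomorphically to $\operatorname{Im}s>0$.
There, $sJ(s)$ has positive definite imaginary part, because $\operatorname{Im}\frac s{1+sx}=\frac{\operatorname{Im}s}{|1+sx|^2}$ and $J(0)>0$.
Writing $\frac{sx^2}{1+sx}=x-\frac1s\,\frac{sx}{1+sx}$, we get from dominated convergence, for $s=\ii y$ and $y\to\infty$,
\begin{equation}
sJ(s)=\ii\Delta-\frac1s\,\ii\Delta\,\Gamma_*\,\ii\Delta+o\left(\frac1y\right),\qquad\Gamma_*=\mu(\{x\ne0\})\le\Gamma\,.
\end{equation}
Hence the function $H(s)=\frac2c\,\Lambda\left(-(sJ(s))^{-1}\right)$ is holomorphic with $\operatorname{Im}H\ge0$ in the upper half-plane, and
\begin{equation}
H(\ii y)=\sigma_x+\frac{2\ii}{c\,y}\,\Lambda(\Gamma_*)+o\left(\frac1y\right).
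\end{equation}
It extends continuously to $(-1/2,1/2)\setminus\{0\}$, where it is Hermitian.
Let
\begin{equation}
g(s)=\frac12\left[(\sigma_x+\ii)\,(H(s)-\ii)(H(s)+\ii)^{-1}(\sigma_x+\ii)\right]_{11}.
\end{equation}
The Cayley transform of $H$ is a contraction and $(\sigma_x+\ii)/\sqrt2$ is unitary, so $|g|\le1$.
Expanding $(H-\ii)(H+\ii)^{-1}=1-2\ii(H+\ii)^{-1}$ around $H=\sigma_x$ gives
\begin{equation}
g(\ii y)=1-\frac{2\tr\Gamma_*}{c\,y}+o\left(\frac1y\right).
\end{equation}
The Poisson--Jensen inequality [\onlinecite[Chapter II]{Garnett}] bounds $\ln|g|$ by the Poisson integral of its boundary values.
These are nonpositive, so $\pi y\ln|g(\ii y)|\le\int\frac{y^2}{y^2+s^2}\ln|g(s)|\,\dd s$.
Letting $y\to\infty$, we obtain
\begin{equation}\label{eq:logg}
\int\ln|g(s)|\,\dd s\ge-\frac{2\pi\tr\Gamma_*}c\ge-\frac{4\pi E(\rho)}c\,.
\end{equation}

As a function of a Hermitian $H$, the quantity $g$ is Lipschitz.
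It vanishes on $\mathrm{span}_{\mathbb R}\{I_2,\sigma_y\}$, since $(\sigma_x+\ii)^2=2\ii\sigma_x$ and $(\sigma_x+\ii)\sigma_y(\sigma_x+\ii)=-2\sigma_y$.
The Hilbert--Schmidt projection of a Hermitian matrix onto $\mathcal C_{\mathbb C}$ is Hermitian, so Lemma \ref{lem:dual} implies that for real $s$ with $0<|s|<1/2$
\begin{equation}
|g(s)|\le\frac C{|s|}\,\dist\left(J(s)^{-1},\mathcal C_{\mathbb C}\right).
\end{equation}
Since $\ln|s|$ is integrable, we conclude with \eqref{eq:logg} and the concavity of the logarithm.
\end{proof}

Let now $E(\rho)\le E$, let $\rho(t)=\mathcal N_{t\alpha_0}(\rho)$, let $J_t$ be its Fisher information matrix, and let $T_t=\alpha_0^{1/2}J_t\,\alpha_0^{1/2}$.
By \eqref{eq:Stam}, $T_t\le I/t$.
The bound \eqref{eq:CR} and the Schur complement formula give, in the state $\rho(t)$,
\begin{equation}
\tr\left[B_i\alpha_0B_i^TJ_{Y_i}\right]\le\tr\left(b_iT_t^{-1}b_i^T\right)^{-1}\le\tr[\pi_iT_t]-t\left\|\pi_iT_t(I-\pi_i)\right\|_2^2\,.
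\end{equation}
Since $\sum_ip_i\pi_i=I$, Proposition \ref{prop:dB} implies that for $t>0$
\begin{equation}\label{eq:diss}
-\frac{\dd}{\dd t}\D(\rho(t))\ge\frac t4\sum_ip_i\int\left\|[\pi_i,T_t(s)]\right\|_2^2\dd s\ge0\,.
\end{equation}
For $1\le t\le2$, the energy of $\rho(t)$ is at most $E+\tr\alpha_0$, so $\|T_t^{-1}\|\le CE$ by \eqref{eq:apriori}.
The linear map $T\mapsto([\pi_i,\hat T])_i$ has kernel $\mathcal C_{\mathbb C}$, therefore
\begin{equation}
\dist\left(J_t^{-1},\mathcal C_{\mathbb C}\right)^2\le C\sum_ip_i\left\|[\pi_i,T_t^{-1}]\right\|_2^2\le CE^4\sum_ip_i\left\|[\pi_i,T_t]\right\|_2^2\,.
\end{equation}
By Lemma \ref{lem:heat}, $\D(\rho(t))$ is absolutely continuous on $[0,2]$.
We integrate \eqref{eq:diss} over this interval and use $\D(\rho(2))\ge0$ and Proposition \ref{prop:Jensen}.
The result is $\D(\rho)\ge C^{-1}E^{-4}\,\ee^{-8\pi E/c}$.
Together with \eqref{eq:upper}, this concludes the proof.

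\section{Applications}\label{sec:appl}

\subsection{Entropic uncertainty relations}

Let $X$ have one mode, and let $\sigma_Q$ and $\sigma_P$ be the standard deviations of its position and momentum.
With our normalization, the uncertainty relation of [\onlinecite{FL,Furrer}] for two observers who hold the memories $M_1$ and $M_2$ reads $S(Q|M_1)+S(P|M_2)\ge0$.
With the Lebesgue measure, $\ln2\pi$ has to be added to the right-hand side.
Theorem \ref{thm:exact} gives its optimal form at given variances:

\begin{cor}
Let $\nu>1/2$.
Any state of $XM_1M_2$ with $\sigma_Q\,\sigma_P\le\nu$ and with finite $S(M_1)$ and $S(M_2)$ satisfies
\begin{equation}
S(Q|M_1)+S(P|M_2)\ge S(Q|M_1)+S(P|M_1)-S(X|M_1)\ge h(\nu)\,.
\end{equation}
There is a pure state with $\sigma_Q\,\sigma_P=\nu$ for which both inequalities are equalities.
\end{cor}
\begin{proof}
A displacement and a squeezing of $X$ leave both combinations of entropies unchanged and bring the energy to $\sigma_Q\sigma_P$.
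The second inequality is then Theorem \ref{thm:exact}.
If the global state is pure, so is the state of $M_1M_2$ conditioned on $P$.
Hence $S(M_2|P)=S(M_1|P)$ and $S(M_2)=S(XM_1)$, and the first inequality is an equality.
In general, we add a purifying system to $M_2$, which cannot increase $S(P|M_2)$.
Any purification of $\omega$ achieves both equalities.
\end{proof}

For comparison, we include the simpler bound without memory.

\begin{prop}\label{prop:nomem}
For a tight family of measurements and a trivial $M$, the minimum of $\D(\rho)$ subject to $E(\rho)\le m\nu$ is achieved by the thermal state and equals $m\,h_0(\nu)$, where
\begin{equation}
h_0(\nu)=-\int\ln\left(1+\frac s\nu\right)\dd s\sim\frac1{24\,\nu^2}\qquad\text{for }\nu\to\infty\,.
\end{equation}
\end{prop}
\begin{proof}
Proposition \ref{prop:real} with $A=\nu I+\ii s\Delta$ gives the deficit of the thermal state.
Since $h_0$ is decreasing, we can assume $E(\rho)=m\nu$.
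The algebra of each $Y_i$ is commutative, so $J_{Y_i}$ does not depend on $s$, and \eqref{eq:CR} at $s=0$ gives $\sum_ip_i\tr[B_iB_i^TJ_{Y_i}]\le\tr J(0)$.
Let $\mu_t$ be the measure of Proposition \ref{prop:rep} for $\mathcal N_{tI}(\rho)$.
Proposition \ref{prop:dB} gives
\begin{equation}
-\frac{\dd}{\dd t}\D(\mathcal N_{tI}(\rho))\ge\frac12\int\theta(x)\tr\mu_t(\dd x)\,,\qquad\theta(x)=\int\frac{x^2\,\dd s}{1+sx}-x^2\,,
\end{equation}
and $\theta$ is even and convex.
The measures $\tr[P_\pm\mu_t]$ have mass $m(\nu+t)$ and first moment $\pm m$.
By Jensen's inequality, the right-hand side is at least $m(\nu+t)\,\theta(1/(\nu+t))=-m\,h_0'(\nu+t)$.
We conclude by integrating over $t>0$ and using \eqref{eq:GSSA}.
\end{proof}

The two-mode squeezed vacuum of [\onlinecite{Furrer}], with trivial $M_2$, also gives $S(Q|M_1)+S(P|M_2)=h_0(\nu)$.
The difference is already large with $2.5$ photons on average: $h_0(3)\approx4.7\cdot10^{-3}$, while $h(3)\approx2.6\cdot10^{-8}$.

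\subsection{Generalized quantum Entropy Power Inequality}

Let $X=X_1X_2$, where $X_1$ and $X_2$ have the same number of modes.
The generalized Entropy Power Inequality of [\onlinecite{DPT}] is obtained by optimizing \eqref{eq:GSSA} over $\mathbf p$ for $B_1=(I\ \ 0)$, $B_2=(0\ \ I)$ and an admissible $B_3=(A_1\ \ A_2)$ with square blocks.

\begin{cor}
Let $A_1$ and $A_2$ be invertible, and let $\mathbf p\in(0,1)^3$ with $p_1+p_2+p_3=2$.
Then, \eqref{eq:GSSA} is strict for every state, and the minimum deficit decays exponentially with the energy.
\end{cor}
\begin{proof}
Let $A=A_1\oplus A_2$.
By the proof of [\onlinecite[Proposition 15]{DPT}], $F$ has the maximizer $A^{-1}(\vartheta\otimes I)A^{-T}$, where $\vartheta>0$ is a $2\times2$ matrix with $\vartheta_{12}=-(1-p_1)(1-p_2)\ne0$.
Only the scalars commute with the orthogonal projectors onto three distinct lines of $\mathbb R^2$.
Hence $A\,\mathcal C\,A^T$ consists of the matrices $\vartheta\otimes T$.
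The matrix $A\Delta A^T$ is block diagonal and nonzero, so $\Delta\notin\mathcal C$, and Theorem \ref{thm:rate} applies.
\end{proof}

\subsection{Entanglement production}

Let $X_1$ and $X_2$ have one mode each, and let $U_r$ be the two-mode squeezing with symplectic matrix
\begin{equation}
S_r=\begin{pmatrix}I_2\cosh r&\sigma_z\sinh r\\\sigma_z\sinh r&I_2\cosh r\end{pmatrix},\qquad\sigma_z=\mathrm{diag}(1,-1)\,.
\end{equation}
By [\onlinecite[Propositions 18 and 19]{DPT}], the average of $I(X_1;X_2|M)$ before and after $U_r$ is at least $2\ln\cosh r$.
At finite energy, the optimal bound is the following:

\begin{cor}
Let $\nu>1/2$, and let $\rho\in\mathcal S(X_1X_2M)$ satisfy $E(\rho)+E(U_r\rho\,U_r^\dag)\le4\nu\cosh r$.
Then,
\begin{equation}
\frac{I(X_1;X_2|M)(\rho)+I(X_1;X_2|M)\left(U_r\rho\,U_r^\dag\right)}2\ge\int_{\mathbb R}\ln\left(1+\frac{\sinh^2r}{\dn^2\nu u}\right)\frac{\dd u}{4\cosh^2(u/2)}\,,
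\end{equation}
and equality is achieved for a suitable memory and state.
\end{cor}
\begin{proof}
We take as $B_i$ the four block rows of $S_{r/2}$ and $S_{-r/2}$, with $p_i=1/2$.
Then $B_i(I+\ii x\Delta)B_i^T=I_2\cosh r+\ii x\Delta_2$ for each $i$.
In the sum \eqref{eq:iso}, the off-diagonal blocks cancel between $r$ and $-r$.
Since $\sigma_z\Delta_2\sigma_z=-\Delta_2$, the two diagonal blocks are the same combination of $I_2$ and $\ii\Delta_2$.
The datum is therefore isotropic, with
\begin{equation}
\Psi(x)-f=\ln\frac{\cosh^2r-x^2}{1-x^2}\,.
\end{equation}
The left-hand side of the claim is $\D(\sigma)-f$ with $\sigma=U_{r/2}\,\rho\,U_{r/2}^\dag$.
Since $S_r+S_{-r}=2I\cosh r$, the energy constraint is $E(\sigma)\le2\nu$, and Theorem \ref{thm:exact} applies.
\end{proof}

\appendix

\section{Proof of the de Bruijn identity}\label{app:dB}

We prove Proposition \ref{prop:dB}.
By the semigroup property, it is enough to consider $t=0$.
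Let $\mathfrak A$ be the von Neumann algebra of $YM$, and let $\sigma(z)$ be the restriction of $\rho_{\beta^{1/2}z}$ to $\mathfrak A$.
Let $Z$ be a standard Gaussian vector in $\mathbb R^{2m}$.
By Lemma \ref{lem:heat}, $\phi(t)-\phi(0)$ is the average relative entropy
\begin{equation}\label{eq:chi}
\chi(t)=\mathbb E\,S\left(\sigma(\sqrt t\,Z)\,\middle\|\,\mathbb E\,\sigma(\sqrt t\,Z)\right).
\end{equation}
By \eqref{eq:score},
\begin{equation}\label{eq:calJ}
\mathcal J:=\int\tr\left[B\beta B^TJ_Y\right]\dd s=\sum_j\int\sup_{O\in\mathfrak A}\left(2\operatorname{Re}\partial_j\sigma(O)-\langle O,O\rangle_s\right)\dd s\,.
\end{equation}
Displacements are automorphisms of $\mathfrak A$, so the right-hand side has the same value when it is computed at any point $z$.
We have to show that $\chi(t)/t\to\mathcal J/2$ for $t\to0$.

The algebra $\mathfrak A$ is either the algebra of the bounded operators on a separable Hilbert space or the tensor product of such an algebra with $L^\infty(\mathbb R^n)$.
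It thus contains an increasing sequence of finite-dimensional unital $*$-subalgebras $\mathfrak A_r$ with weakly dense union.
This union is dense in $\mathcal L_{YM}$ by Kaplansky's theorem.
For $0<\eta<1$, let $\varrho(z)$ be the density matrix of the mixture of $\sigma(z)|_{\mathfrak A_r}$, with weight $1-\eta$, and of a fixed faithful state of $\mathfrak A_r$.
The function $\varrho$ is uniformly positive definite and has bounded continuous derivatives.
Let $\chi_{r,\eta}$ be given by \eqref{eq:chi} with $\varrho$ in place of $\sigma$.
The relative entropy decreases under channels, is lower semicontinuous, and is the limit of its restrictions to the $\mathfrak A_r$ [\onlinecite[Chapter 5]{OP}].
With Fatou's lemma, this gives
\begin{equation}\label{eq:approx}
\chi_{r,\eta}(t)\le\chi(t)\le\liminf_{r\to\infty}\,\liminf_{\eta\to0}\,\chi_{r,\eta}(t)\,.
\end{equation}

The Hessian of $\mathrm{Tr}[\varrho\ln\varrho]$ in a Hermitian direction $\dot\varrho$ is, in an eigenbasis of $\varrho$,
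\begin{equation}\label{eq:BKM}
\mathcal K(\varrho,\dot\varrho)=\sum_{a,b}|\dot\varrho_{ab}|^2\,\frac{\ln\varrho_a-\ln\varrho_b}{\varrho_a-\varrho_b}=\int\sup_{O\in\mathfrak A_r}\left(2\operatorname{Re}\mathrm{Tr}[\dot\varrho\,O]-\langle O,O\rangle_s\right)\dd s\,,
\end{equation}
where the scalar product is now that of $\varrho$.
Indeed, the supremum equals $\sum_{a,b}|\dot\varrho_{ab}|^2/((\frac12+s)\varrho_a+(\frac12-s)\varrho_b)$.
The last expression in \eqref{eq:BKM} shows that $\mathcal K$ is jointly convex, and that $\sum_j\mathcal K(\varrho(z),\partial_j\varrho(z))\le\mathcal J$ for any $z$.

\emph{Upper bound.}
We use the argument of Bakry and \'Emery [\onlinecite{BE}].
Let $\mathcal P_\ell$ be the Ornstein--Uhlenbeck semigroup, and let $\varrho_\ell=\mathcal P_\ell\varrho_0$ with $\varrho_0(z)=\varrho(\sqrt t\,z)$.
Gaussian integration by parts, the identity $\partial_j\varrho_\ell=\ee^{-\ell}\,\mathcal P_\ell\,\partial_j\varrho_0$ and the joint convexity of $\mathcal K$ give
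\begin{equation}
\chi_{r,\eta}(t)=\int_0^\infty\sum_j\mathbb E\,\mathcal K(\varrho_\ell,\partial_j\varrho_\ell)\,\dd\ell\le\int_0^\infty\ee^{-2\ell}\,\dd\ell\;\sum_j\mathbb E\,\mathcal K(\varrho_0,\partial_j\varrho_0)\le\frac t2\,\mathcal J\,.
\end{equation}
By \eqref{eq:approx}, $\chi(t)\le t\,\mathcal J/2$.

\emph{Lower bound.}
For each $z$, we have $\varrho(\sqrt t\,z)-\mathbb E\,\varrho(\sqrt t\,Z)=\sqrt t\,z\cdot\nabla\varrho(0)+o(\sqrt t)$.
The second-order expansion of the relative entropy, Fatou's lemma and \eqref{eq:approx} give
\begin{equation}
\liminf_{t\to0}\frac{\chi(t)}t\ge\frac12\sum_j\mathcal K(\varrho(0),\partial_j\varrho(0))\,.
\end{equation}
For each fixed $O\in\mathfrak A_r$, the argument of the supremum in \eqref{eq:BKM} converges to that in \eqref{eq:calJ} for $\eta\to0$.
Letting $\eta\to0$ and then $r\to\infty$, Fatou's lemma and the density of $\bigcup_r\mathfrak A_r$ give $\liminf_{t\to0}\chi(t)/t\ge\mathcal J/2$.

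\section{The minimum deficit of tight families of measurements}\label{app:h}

We prove \eqref{eq:h}.
For $\Psi(x)=-\frac m2\ln(1-x^2)$, the right-hand side of \eqref{eq:exact} is $m\,h(\nu)$ with
\begin{equation}
h(\nu)=-\int_{\mathbb R}\frac{\ln\dn\nu u}{4\cosh^2(u/2)}\,\dd u\,.
\end{equation}
Let $y=\pi^2/\tau$, and let all the sums run over the odd positive integers $n$.
We use the classical Fourier series
\begin{gather}
\ln\dn\nu u=\frac12\ln k+2\sum_n\frac{\cos(n\pi u/\tau)}{n\sinh ny}\,,\\
k'\sn\nu u=\frac\pi{\K'}\sum_n\frac{\sin\frac{n\pi u}{2\tau}}{\sinh\frac{ny}2}\,,\qquad k'\cn\nu u=\frac\pi{\K'}\sum_n\frac{\cos\frac{n\pi u}{2\tau}}{\cosh\frac{ny}2}\,.
\end{gather}
The Fourier transform of $1/(4\cosh^2(u/2))$ is $\pi\xi/\sinh\pi\xi$, hence
\begin{equation}\label{eq:hseries}
h(\nu)=-\frac12\ln k-2y\sum_n\frac1{\sinh^2ny}\,.
\end{equation}
The averages of $k'^2\sn^2$ and $k'^2\cn^2$ over a period are $1-\mathsf E'/\K'$ and $\mathsf E'/\K'-k^2$.
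Parseval's identity and $\sinh^{-2}(x/2)-\cosh^{-2}(x/2)=4\sinh^{-2}x$ then give
\begin{equation}
1+k^2-\frac{2\,\mathsf E'}{\K'}=\frac{2\pi^2}{\K'^2}\sum_n\frac1{\sinh^2ny}\,.
\end{equation}
Since $y=\pi^2\nu/\K'$, this proves the formula for $h$ in \eqref{eq:h}.
For $\nu\to\infty$ we have $\ee^{-y}\sim k'^2/16$, so \eqref{eq:hseries} gives $h(\nu)=k'^2/4+O(\nu k'^4)$.
By \eqref{eq:kas}, $h(\nu)\sim4\,\ee^{-2\pi\nu}$.

\end{document}
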